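# How Strong Should the Unelected Hand Be? Bureaucratic Influence and the Long-Run Price of Accountability

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much power should an official have if voters cannot remove her? We study an infinite-horizon version of the two-policy model of Lodato, Mavridis and Vaccari (2024). A permanent bureaucrat overrides the elected politician with probability $\lambda$, and either may be captured by a special interest. Voters see implemented policies but never learn whether they were right. Office rents are positive and public randomization is available. Let $\sigma$ be the probability that the special interest's policy is right. With patient players, an equilibrium without mistakes exists if and only if $1-\sigma<\lambda<\sigma$. For every $\lambda\neq\sigma$, we determine the patient limit of the least total discounted cost of mistakes. It is finite exactly when $0<\lambda<\sigma$, and has a closed form. A weak bureaucrat can expose a politician only when policy is predictable, so occasional pandering becomes the price of accountability. If $\sigma\le 1/2$ and the voter's best equilibrium is played, optimal bureaucratic influence converges to $\sigma$ as players become patient, whatever the probabilities of capture, the rents and the stakes.

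> *A dependence on the people is, no doubt, the primary control on the government; but experience has taught mankind the necessity of auxiliary precautions.*
>
> James Madison, *The Federalist* No. 51, 1788.

## 1 Introduction

Civil servants outlast the ministers they serve, and they see things that voters do not. They may also be captured, in which case no election will remove them. A constitution has to decide how much influence over policy they should hold.

Lodato, Mavridis and Vaccari (2024), henceforth LMV, pose this question in a two-period model. A politician and a bureaucrat each propose a policy, the bureaucrat prevails with probability $\lambda$, and the voter sees only the result. LMV show that bureaucratic influence discourages pandering and, mainly through numerical examples, that an intermediate $\lambda$ can be best. In other examples an extreme is best. With two periods, however, neither policymaker can credibly punish the other's misconduct later on.

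This paper lets the relationship continue indefinitely and asks what the voter can achieve at each level of influence. Our criterion is the total discounted cost of mistakes in the voter's best equilibrium. Let $\sigma$ be the probability that the policy favored by captured officials is right. As players become patient, there are four cases.

- If $\lambda=0$, mistakes occur at a rate bounded away from zero, so their total cost diverges.
- If $0<\lambda<\min\{\sigma,1-\sigma\}$, the total cost converges to a finite positive number, which we compute exactly.
- If $1-\sigma\le\lambda<\sigma$, it converges to zero. In the interior of this range, and nowhere else, mistakes can be avoided altogether.
- If $\lambda>\sigma$, the total cost diverges again.

At the single point $\lambda=\sigma$ we show only that the cost stays bounded away from zero. These results identify the optimal level of influence. If $\sigma\le1/2$, it converges to $\sigma$: the bureaucrat should win disagreements almost as often as the suspect policy is right.

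The second case gives pandering a new role. A bureaucrat who sees the politician misbehave can alert the voter only by disturbing policy. If she is weak, he can offset the disturbance, so that the public record looks exactly like good government, and still collect extra rents. He cannot do so in a period when everybody expects the same policy regardless of the state. Any departure is then conspicuous, and she can produce one with probability $\lambda$. We compute how often such periods are needed, and prove that no other arrangement, including screening good politicians from bad ones, is cheaper in the limit.

The choice between elected and unelected officials is studied by Maskin and Tirole (2004) and Alesina and Tabellini (2007). Fox and Stephenson (2011), Ujhelyi (2014), and Martin and Raffler (2021) let both kinds of official affect policy. In Canes-Wrone, Herron and Shotts (2001), as in LMV, pandering is a by-product of the incumbent's wish to look good. In our construction it reveals nothing about his type, and serves to make the bureaucrat's dissent visible. That a second official can help voters extract information is an insight of Persson, Roland and Tabellini (1997). We determine how much power she needs when policy is her only means of communication.

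The closest long-horizon results concern elections alone. Anesi and Buisseret (2022) construct an approximately first-best equilibrium with patient players. Kartik, Lipnowski and Pei (2025) characterize when politicians can be induced always to work, and show that otherwise selection eventually succeeds. Voters in those models observe signals of performance. Ours learn nothing about whether a policy suited the state, and elections alone fail. Our criterion is also finer than the average payoff used in folk theorems, whose limit is the same for all $\lambda\in(0,\sigma)$.

Several tools are borrowed. The construction uses review blocks and quotas (Radner, 1985; Jackson and Sonnenschein, 2007), player-specific punishments (Fudenberg and Maskin, 1986), strategies that are optimal for all beliefs about types (Hörner and Lovo, 2009), and rare inspections with large penalties (Becker, 1968). Reports by informed observers appear in Ben-Porath and Kahneman (1996), and communication through actions in Hörner and Olszewski (2006). Deviations that preserve the distribution of public outcomes are central to Renault, Solan and Vieille (2013) and Jain (2026). Our lower bound prices such deviations when a second insider is trying to expose them.

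Section 2 presents the model. Section 3 contains the characterization, and Section 4 applies it to optimal influence and accountability. Section 5 concludes. All proofs are in the Appendix.

## 2 The model

Time is $t=0,1,2,\dots$, and the common discount factor is $\delta\in(0,1)$. We write $\varepsilon=1-\delta$. There are a voter, a permanent bureaucrat $B$ (she), and politicians $k=1,2,\dots$ who hold office in turn. The incumbent is denoted by $P$ (he).

*State.—* The state $s_t$ equals $x$ with probability $\rho\in(0,1)$ and $y$ with probability $\sigma=1-\rho$. Both policymakers observe it.

*Policymaking.—* The incumbent proposes $q_t^P\in\{x,y\}$. The bureaucrat sees this and proposes $q_t^B\in\{x,y\}$, which he then sees. The implemented policy $p_t$ is $q_t^B$ with probability $\lambda\in[0,1]$ and $q_t^P$ otherwise.

*Election.—* After each period the voter retains the incumbent or replaces him permanently with the next politician. Policies and election results are public. The voter never observes states, proposals or payoffs. A new politician knows the public history. Whether he also learns earlier states and proposals makes no difference to the proofs.

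*Types.—* Each politician is good ($g$) with probability $\pi\in(0,1)$ and bad ($b$) otherwise. The bureaucrat is good with probability $\beta\in(0,1)$. Types are permanent and private.

*Payoffs.—* The period loss $\ell_t$ is zero if $p_t=s_t$. A mismatch costs $c_x>0$ in state $x$ and $c_y>0$ in state $y$. The voter and all good policymakers, in or out of office, receive $-\ell_t$. A bad policymaker $j\in\{P,B\}$ receives $r_t^j\mathbf 1\{p_t=y\}$ while in office and zero otherwise. The privately observed rent $r_t^j$ has a fixed distribution with mean $\mu^j$ and support $[0,\bar R^j]$, where $0<\bar R^j<\infty$. Every incumbent also receives an office rent $E>0$ per period. Types, states and rents are mutually independent, and states and rents are independent over time.

*Timeline.—* In each period:

1. a public signal is drawn;
2. the state and rents are realized, proposals are made, and policy is implemented;
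3. a second public signal is drawn, and the election is held.

The signals are uniform on $[0,1]$ and independent of everything else.

*Solution concept.—* An equilibrium is a perfect Bayesian equilibrium, possibly in mixed strategies. Its *total loss* is
$$L=\mathbb E\sum_{t\ge0}\delta^t\ell_t .$$
It is *first best* if $L=0$. Let $\mathcal L(\lambda,\delta)$ be the infimum of $L$ over equilibria, with $\inf\emptyset=\infty$.

### 2.1 Discussion of the model

Preferences and the policymaking rule are those of LMV, with positive office rents. Besides extending the horizon, we add public randomization and let the incumbent see the bureaucrat's proposal after the fact.

In LMV the voter does not learn the state before the election and hears no messages. We maintain both restrictions at every election, and the lower bounds depend on them. The model therefore fits policies whose merits remain obscure to the public, administered by officials who may not speak out.

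The total loss is not multiplied by $1-\delta$. A loss that stays bounded as $\delta\to1$ means that the expected discounted *number* of mistakes stays bounded.

## 3 Equilibrium analysis

Let $o$ be the *popular policy*, the one an uninformed voter would choose. Thus $o=x$ if $\sigma c_y\le\rho c_x$, and $o=y$ otherwise. Let $\bar o$ be the other policy. Define
$$c=\min\{\sigma c_y,\rho c_x\},\qquad u=E+\sigma\mu^P,\qquad \underline\lambda=\min\{\rho,\sigma\}.$$
Here $c$ is the expected cost of implementing $o$ regardless of the state, and $u$ is a bad incumbent's expected period payoff when policy matches the state.

For $\lambda\le\underline\lambda$, define the *concealment gain*
$$\Gamma(\lambda)=\min_{\tau\in[0,\bar R^P]}\mathbb E\Big[(\rho-\lambda)(r^P-\tau)^++(\sigma-\lambda)(\tau-r^P)^+\Big].$$
Because rents are not constant, $\Gamma$ is strictly decreasing. It is also continuous, and $\Gamma(\underline\lambda)=0$.

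To interpret $\Gamma$, suppose that the bureaucrat opposes every proposal. The incumbent can still give $y$ any probability between $\lambda$ and $1-\lambda$. By proposing $y$ only when his rent is high, he can make its overall probability exactly $\sigma$. The voter then sees nothing unusual, and he earns $u+\Gamma(\lambda)$ per period.

### 3.1 Equilibria with occasional pandering

**Definition 1.** An equilibrium has *occasional pandering at rate* $\kappa\ge0$ if, on its path:

- each period is publicly and independently designated a *test* with probability $\varepsilon\kappa$;
- in a test, both policymakers propose $o$;
- in every other period, both propose the policy that matches the state.

Such an equilibrium has total loss $\kappa c$. When $o=x$, behavior in a test is pandering as LMV define it. In either case it is pandering to the voter's prior, as in Maskin and Tirole (2004).

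**Proposition 1.** *Let $0<\lambda<\sigma$. If $\lambda>\rho$, set $\kappa=0$. Otherwise take any $\kappa>\Gamma(\lambda)/(\lambda u)$. For all $\delta$ sufficiently close to one, there is a pure-strategy equilibrium with occasional pandering at rate $\kappa$. Its strategies do not depend on $\pi$ or $\beta$.*

The politician disciplines the bureaucrat by threatening to propose $x$. This holds a bad bureaucrat to $\lambda\mu^B$ per period, less than the $\sigma\mu^B$ that she earns from correct policies.

If $\lambda>\rho$, she can discipline him in the same way. Otherwise she needs the voter's help. The voter occasionally removes an incumbent who has implemented too many $y$'s, which limits his gain to about $\Gamma$ per period. The voter also removes anyone who fails to deliver $o$ in a test. Tests arrive with probability $\varepsilon\kappa$, a hostile bureaucrat spoils one with probability $\lambda$, and office is worth about $u/\varepsilon$. Her hostility thus costs him about $\kappa\lambda u$ per period, which exceeds $\Gamma$. The proof makes these threats credible for good and bad types alike.

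### 3.2 Limits on every equilibrium

**Proposition 2.** *There is a constant $C>0$, independent of $\lambda$ and $\delta$, such that every equilibrium satisfies the following bounds.*

*i) If $\lambda\le\underline\lambda$, then*
$$L\ge\frac{c\,\Gamma(\lambda)}{\lambda u+C\varepsilon^{1/4}}\qquad\text{and}\qquad L\ge\frac{\Gamma(\lambda)}{C(\lambda+\varepsilon)}.$$

*ii) If $\lambda\ge\sigma$, then*
$$L\ge\frac1C\Big(1+\frac{\lambda-\sigma}{\varepsilon}\Big).$$

*The bounds also hold if the voter commits to an arbitrary retention rule based on the public history and the policymakers play a Nash equilibrium.*

The main difficulty is to rule out screening. Tests are wasted on good politicians, so one might offer a short tenure without tests, intended for them, and a long tenure with tests, intended for the bad ones. But good politicians also value office. When the total loss is bounded, the improvement in policy that they can secure is too small to compensate for a substantially shorter tenure. Lemma 3 proves this without any restriction on strategies or turnover.

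### 3.3 Characterization

The construction and the bounds meet, which gives the main result.

**Proposition 3.**

*i) A first-best equilibrium exists for some $\delta$ if and only if $\rho<\lambda<\sigma$. In that case, one exists for all $\delta$ sufficiently close to one.*

*ii) For every $\lambda\neq\sigma$,*
$$\lim_{\delta\to1}\mathcal L(\lambda,\delta)=M(\lambda):=\begin{cases}\infty&\text{if }\lambda=0,\\[3pt]\dfrac{c\,\Gamma(\lambda)}{\lambda\,(E+\sigma\mu^P)}&\text{if }0<\lambda<\underline\lambda,\\[9pt]0&\text{if }\underline\lambda\le\lambda<\sigma,\\[3pt]\infty&\text{if }\lambda>\sigma.\end{cases}$$

The third range is empty when $\sigma\le1/2$. Neither $\pi$ nor $\beta$ appears in the formula. In the patient limit, any fixed positive risk of capture is as costly as any other.

## 4 Applications

### 4.1 Benchmark: undivided authority

LMV compare a powerless bureaucracy ($\lambda=0$) with an all-powerful one ($\lambda=1$). By Proposition 2, the average loss $\varepsilon L$ is at least $\Gamma(0)/C>0$ in the first case and at least $\rho/C$ in the second, for every $\delta$. By Proposition 1, any fixed $\lambda\in(0,\sigma)$ allows the average loss to vanish at rate $\varepsilon$. With patient players and the best equilibrium, shared authority therefore beats both extremes for all values of the other parameters.

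### 4.2 Voter's welfare

**Proposition 4.** *Suppose that $\lambda_\delta$ is asymptotically optimal, meaning that $\mathcal L(\lambda_\delta,\delta)-\inf_\lambda\mathcal L(\lambda,\delta)\to0$ as $\delta\to1$. Then:*

*i) $\mathcal L(\lambda_\delta,\delta)\to0$;*

*ii) $\lambda_\delta<\sigma$ for all $\delta$ sufficiently close to one;*

*iii) every limit point of $\lambda_\delta$ lies in $[\underline\lambda,\sigma]$. In particular, $\lambda_\delta\to\sigma$ if $\sigma\le1/2$.*

Suppose $\sigma\le1/2$. As $\lambda$ rises toward $\sigma$, an obstructing bureaucrat by herself produces nearly all the $y$'s that the voter expects. The politician has no room left to conceal his own. Once $\lambda$ exceeds $\sigma$, a bad bureaucrat earns more from defiance than from correct policies.

For an example, take the calibration of LMV, with $E=c_x=c_y=1$ and rents uniform on $[0,2]$. Then, for $0<\lambda<\underline\lambda$,
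$$M(\lambda)=\frac{\underline\lambda\,(\rho-\lambda)(\sigma-\lambda)}{(1+\sigma)\,\lambda\,(1-2\lambda)}.$$
With $\sigma=0.3$, the limiting discounted number of mistakes is about $4.7$ at $\lambda=0.01$, $0.35$ at $\lambda=0.1$, and $0.04$ at $\lambda=0.25$. It is infinite at $\lambda=0$ and at $\lambda=0.31$.

### 4.3 Electoral accountability

Pandering is not peculiar to our construction. Below, the *number* of periods of a given kind means their expected discounted number.

**Proposition 5.** *Fix $0<\lambda<\underline\lambda$, and take a sequence of equilibria with $\delta\to1$.*

*i) Suppose that $L$ stays bounded. The number of periods in which the voter expects some policy with probability above $1-\lambda$ is asymptotically at least $\Gamma(\lambda)/(\lambda u)$. The loss incurred under good incumbents is asymptotically at least $\pi M(\lambda)$.*

*ii) Suppose that $L\to M(\lambda)$ and $\sigma c_y\ne\rho c_x$. For every $\alpha\in(0,\lambda)$, the number of periods in which the voter expects the popular policy with probability at least $1-\alpha$ converges to $\Gamma(\lambda)/(\lambda u)$. The loss in all other periods converges to zero.*

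In the periods singled out in part ii), the incumbent proposes the popular policy with probability at least $1-2\alpha$, because his proposal prevails at least half the time. Asymptotically optimal equilibria thus combine almost flawless government with rare episodes of almost complete pandering, in which good politicians take part.

## 5 Concluding remarks

A permanent bureaucrat can make politicians accountable to voters who never learn what the right policy was. She must be strong enough for her dissent to be noticed, and weak enough that defiance does not pay. Occasional pandering makes up for a lack of strength, at the price given in Proposition 3. Excess strength cannot be offset by any retention rule.

The positive results describe what an institution makes possible. Their equilibria rely on an indifferent voter following a retention norm, and we do not claim that they resist joint deviations by two captured officials. The exact loss at $\lambda=\sigma$ also remains open, although Proposition 2 shows that this level is not optimal for patient players.

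## A Appendix

### A.1 Preliminaries

We abbreviate $r=r^P$, $\mu=\mu^P$, $\bar R=\bar R^P$ and $\Gamma=\Gamma(\lambda)$. Put $u^b=u$ and $u^g=E$. Terms $O(\cdot)$ and $o(1)$ refer to $\delta\to1$ with all other constants fixed.

### A.2 Proof of Proposition 1

Tests occur only when $\lambda\le\rho$. In that case $\lambda<\sigma$ implies $\lambda<1/2$.

**Step 1 (constants).** Let
$$Q=\max\{\bar R^P,\bar R^B,c_x,c_y\},\qquad\gamma_B=\min\{(\sigma-\lambda)\mu^B,\ (1-\lambda)\sigma c_y\}>0.$$
Choose an integer $d$ with $d\lambda\gamma_B>3Q$. Then choose $\phi$ such that
$$E\phi/2\ge Q,\qquad E\phi\rho/2-u-Q\ge d(Q+\kappa u).\tag{1}$$
For an integer $T$, let $\zeta=(\phi/T)\,\mathbb E\big(\mathrm{Bin}(T,\sigma)-\sigma T\big)^+\le\phi/\sqrt T$, and put
$$\gamma=\begin{cases}(\lambda-\rho)\mu&\text{if }\lambda>\rho,\\ \kappa\lambda u/(1+\zeta)-\Gamma&\text{if }\lambda\le\rho.\end{cases}$$
Choose $T$ so large that $\zeta\le1$ and
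$$\gamma_P:=\min\{\lambda\sigma c_y,\gamma\}-u\zeta>0.$$
A last integer $n$, independent of $\delta$, is chosen in Step 6.

**Step 2 (strategies).** The first public signal makes each period a test with probability $\varepsilon\kappa$. Other periods are *ordinary*. A test is *failed* if $p_t=\bar o$.

Divide calendar time into blocks of $T$ periods, and let $N$ be the number of $y$'s implemented in a block. The voter removes the incumbent after a failed test. Otherwise removal occurs only at the end of a block, with probability $\varepsilon\phi(N-\sigma T)^+$, using the second public signal. These are valid probabilities for $\delta$ close to one.

The policymakers move through four phases, starting in the normal one. The table gives their required proposals.

| Phase | Length | $P$, ordinary | $B$, ordinary | $P$, test | $B$, test |
|---|---|---|---|---|---|
| Normal | indefinite | $s_t$ | $s_t$ | $o$ | $o$ |
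| Obstruction | $n$ | free | obstruct | free | $\bar o$ |
| Exposure | $n$ | $y$ | $y$ | $o$ | $o$ |
| Retrenchment | $dn$ | $x$ | free | $o$ | free |

To *obstruct* is to propose $x$ if $\lambda>\rho$, and the opposite of $q_t^P$ if $\lambda\le\rho$. A *deviation* is a departure from a required proposal. There is one exception to the table: if $P$ has deviated in the current period, $B$ is required to propose $\bar o$.

The next period's phase is set by the first applicable rule:

1. After a replacement or a failed test, it is normal. Call this a *reset*.
2. If $B$ has just deviated, retrenchment starts afresh.
3. If $P$ has just deviated, obstruction starts afresh.
4. Otherwise the current phase runs its course. Obstruction is followed by exposure. Exposure and retrenchment are followed by the normal phase.

Both policymakers always know the phase. A free player chooses optimally, given that all later requirements are obeyed. Until the next reset, that player's opponent makes only required proposals, and after a reset play is normal. The free choices therefore solve a finite-horizon decision problem that does not depend on anyone else's type. Fix a pure solution by backward induction.

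We check one-shot deviations for every profile of types and all current rents. Since period payoffs are bounded and discounted, this gives the policymakers' sequential rationality under any beliefs. Free choices are optimal by construction.

**Step 3 (the voter).** Under normal play, every policy sequence without a failed test has positive probability. Unless a test has just been failed, the voter therefore believes that play has been normal since the last reset. If a test has just been failed, a reset follows whatever the voter does. In both cases the voter expects normal play forever, whoever holds office. Every retention decision is thus optimal.

**Step 4 (the bureaucrat).** Her continuation value in the normal phase depends on neither the incumbent nor the position in the block. Measure all her continuation values relative to it.

During obstruction or exposure, her value is at least $-2nQ$. In an ordinary period of retrenchment, she expects at most $\lambda\mu^B$ if bad and at most $-(1-\lambda)\sigma c_y$ if good. Her normal period payoffs are $\sigma\mu^B+O(\varepsilon)$ and $O(\varepsilon)$, respectively. A test or reset occurs within $dn$ periods with probability $O(\varepsilon)$. Hence her value at the start of retrenchment is at most $-dn\gamma_B+o(1)$.

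If she obeys a requirement, the next phase is never retrenchment. If she deviates, it is retrenchment unless there is a reset. In an ordinary period a reset has probability $O(\varepsilon)$. In a test, her deviation leaves $o$ implemented with probability at least $\lambda$. Indeed, either she proposes $o$ herself, or she was required to propose $o$, in which case $P$ has proposed it. Her gain from deviating is therefore at most
$$Q+2nQ-\lambda dn\gamma_B+o(1).$$
This is negative for $\delta$ close to one, by the choice of $d$.

**Step 5 (the politician's continuation values).** Let $U^\theta$ be the value of an incumbent of type $\theta$ at the start of a block in the normal phase. His value after removal is bounded: it is $0$ if he is bad and $-\kappa c$ if he is good. In a normal block he is removed with probability $\varepsilon T\zeta+O(\varepsilon^2)$. Since $U^\theta=O(1/\varepsilon)$,
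$$U^\theta=Tu^\theta+\big(1-\varepsilon T(1+\zeta)\big)U^\theta+O(\varepsilon).$$
It follows that
$$\varepsilon U^\theta\to\hat u^\theta:=u^\theta/(1+\zeta)\in[E/2,u].$$

Now let $V$ be his value at the start of an arbitrary period, before the signal is drawn. Consider the periods up to the first block boundary at which the phase is scheduled to be normal. Their number is bounded independently of $\delta$.

Let $\mathbb E^0$ refer to play over these periods when no test is called and no removal occurs. Its law differs from the actual one by $O(\varepsilon)$ in total variation. Let $v_t$ be his period payoff, and $\chi_t$ the probability that a test called in period $t$ would be failed. His probability of removal over these periods is
$$\varepsilon\,\mathbb E^0\Big[\kappa\sum_t\chi_t+\phi\sum_{\rm blocks}(N-\sigma T)^+\Big]+O(\varepsilon^2).$$
If he survives, he receives $U^\theta$ at the end. Each period's delay in receiving it costs $\hat u^\theta+o(1)$, and $\hat u^\theta=u^\theta-\hat u^\theta\zeta$. Therefore
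$$V-U^\theta=\mathbb E^0\Big[\sum_t\big(v_t-u^\theta+\hat u^\theta\zeta-\hat u^\theta\kappa\chi_t\big)-\hat u^\theta\phi\sum_{\rm blocks}(N-\sigma T)^+\Big]+o(1).\tag{2}$$
The error is uniform over starting points and free choices.

A full block within a single phase makes the following expected contribution to (2), per period.

*Normal.* The contribution is zero.

*Exposure.* Here $N=T$ and $\chi_t=0$. The contribution is a constant $-\xi^\theta$, independent of $n$. By (1),
$$\xi^\theta\ge E\phi\rho/2-u-Q\ge d(Q+\kappa u).$$

*Retrenchment.* Whatever $B$ does, the conditional probability of $y$ in each period is at most $\lambda<\sigma$. So $N$ is stochastically dominated by $\mathrm{Bin}(T,\sigma)$, and the contribution is at least $-(Q+\kappa u)$.

*Obstruction.* The contribution is at most $-\gamma_P$. There are three cases.

- For a good incumbent, $x$ is implemented in state $y$ with probability at least $\lambda$. Thus $\mathbb E^0v_t-u^g\le-\lambda\sigma c_y$.
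- For a bad incumbent with $\lambda>\rho$, we have $\mathbb E^0v_t-u\le(1-\lambda)\mu-\sigma\mu=-\gamma$.
- For a bad incumbent with $\lambda\le\rho$, let $\tau$ attain the minimum defining $\Gamma$. By (1), $\hat u^b\phi(N-\sigma T)^+\ge\tau(N-\sigma T)$. After either proposal, $y$ has probability $\lambda$ or $1-\lambda$. Therefore
$$\mathbb E^0\big[v_t-u-\tau(\mathbf 1\{p_t=y\}-\sigma)\big]\le\mathbb E\big[(1-\lambda)(r-\tau)^+-\lambda(\tau-r)^+\big]-\sigma(\mu-\tau)=\Gamma.$$
Since $\chi_t\ge\lambda$, the contribution is at most $\Gamma+u\zeta-\hat u^b\kappa\lambda=u\zeta-\gamma$.

At most three blocks are entered midway or straddle two phases, and their contributions are bounded independently of $n$. Hence there is a constant $K$, independent of $n$ and $\delta$, such that
$$V-U^\theta\le-n\gamma_P-n\xi^\theta+K+o(1)\quad\text{at the start of obstruction},\tag{3}$$
$$V-U^\theta\ge-n\xi^\theta-K-o(1)\quad\text{throughout the other three phases}.\tag{4}$$
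For retrenchment, (4) uses $dn(Q+\kappa u)\le n\xi^\theta$.

**Step 6 (the politician's incentives).** Suppose that he faces a requirement. If he obeys it, the next phase is not obstruction.

In a test, deviating makes both proposals $\bar o$. He is then removed and receives a bounded payoff. By obeying, he survives with probability at least $1-\lambda-O(\varepsilon)$, with a continuation value that tends to infinity by (4).

In an ordinary period, deviating changes his current payoff by at most $Q$. It changes his immediate removal probability by at most $\varepsilon\phi T$, which is worth at most $u\phi T+o(1)$. By (3) and (4), his gain is at most
$$Q+u\phi T+2K-n\gamma_P+o(1).$$
Choose $n>(Q+u\phi T+2K)/\gamma_P$. Then no deviation is profitable for $\delta$ close to one. $\square$

### A.3 Proof of Proposition 2

Fix any behavior strategy of the voter and a Nash equilibrium among the policymakers. The letter $C$ denotes positive constants that may change from line to line but do not depend on $\lambda$, $\delta$ or the strategies.

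#### A.3.1 Part i)

Assume $\lambda\le\underline\lambda$, so that $\lambda\le1/2$. Let $h_t$ be the public history after the first signal of period $t$, and let $I_{kt}$ indicate that politician $k$ is in office. Let $\mathbb P$ be the equilibrium law, and $\mathbb P_k^\theta$ that law conditional on $k$ having type $\theta$. Define
$$A^\theta=\sum_k\mathbb E_k^\theta\sum_t\delta^tI_{kt},\qquad L^\theta=\sum_k\mathbb E_k^\theta\sum_t\delta^tI_{kt}\ell_t.$$
Then
$$\pi A^g+(1-\pi)A^b=1/\varepsilon,\qquad\pi L^g+(1-\pi)L^b=L.\tag{5}$$
Let $V_k$ be the equilibrium payoff of the bad type of $k$, discounted to date zero. Since $r_t\mathbf 1\{p_t=y\}\le r_t\mathbf 1\{s_t=y\}+\bar R\ell_t/c_x$,
$$\sum_kV_k\le uA^b+CL.\tag{6}$$

Let $\mathbb P^*$ be any of $\mathbb P$, $\mathbb P_k^g$ and $\mathbb P_k^b$. Put $f_t^*=\mathbb P^*(p_t=y\mid h_t)$, and write $f_t$ when $\mathbb P^*=\mathbb P$. Under each law, $s_t=y$ has probability $\sigma$ given $h_t$. Hence
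$$\mathbb E^*[\ell_t\mid h_t]\ge c_y(\sigma-f_t^*)^++c_x(f_t^*-\sigma)^+.\tag{7}$$
Measure the predictability of policy by
$$z(f)=(\lambda-f)^++(f-1+\lambda)^+.$$
Its two terms are at most $(\lambda/\sigma)(\sigma-f)^+$ and $(\lambda/\rho)(f-\sigma)^+$, respectively. Thus (7) gives
$$z(f_t^*)\le(\lambda/c)\,\mathbb E^*[\ell_t\mid h_t].\tag{8}$$

**The politician's security value.** For a bounded measurable function $G$ of public histories, let
$$G^p(h_t)=\mathbb E\big[\mathbf 1\{\text{incumbent retained}\}\,G(h_{t+1})\mid h_t,\ p_t=p\big].$$
This operator is determined at every history by the voter's strategy and the public signals alone. Define
$$\Psi(w_x,w_y)=E+\mathbb E\big[(1-\lambda)\max\{w_x,r+w_y\}+\lambda\min\{w_x,r+w_y\}\big].$$
The function $\Psi$ is nondecreasing, and adding a constant to both arguments adds that constant to its value. By the contraction principle, the equation
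$$D=\Psi(\delta D^x,\delta D^y)$$
has a unique bounded solution, and $0\le D\le(E+\mu)/\varepsilon$.

A bad incumbent can secure $D(h_t)$ from $h_t$ on, against any behavior of the bureaucrat. He proposes $y$ exactly when $r_t+\delta D^y\ge\delta D^x$, and his proposal prevails with probability at least $1-\lambda$. Call this the *security strategy*.

**Lemma 1.** *For $w_x,w_y\in[0,\bar D]$ and $f\in[0,1]$,*
$$\Psi(w_x,w_y)\ge u+\Gamma+(1-f)w_x+fw_y-\bar R|f-\sigma|-\bar Dz(f).$$

*Proof.* Put $\tau=w_x-w_y$. Then $\Psi(w_x,w_y)-(1-f)w_x-fw_y=E+J_f(\tau)$, where
$$J_f(\tau)=\mathbb E\big[(1-\lambda)(r-\tau)^+-\lambda(\tau-r)^+\big]+f\tau.$$
Since $\mu-\tau=\mathbb E[(r-\tau)^+-(\tau-r)^+]$,
$$J_\sigma(\tau)=\sigma\mu+\mathbb E\big[(\rho-\lambda)(r-\tau)^++(\sigma-\lambda)(\tau-r)^+\big].$$
Thus $J_f\ge\sigma\mu+\Gamma-\bar R|f-\sigma|$ on $[0,\bar R]$. To the left of this interval, $J_f$ is affine with slope $f-1+\lambda$. To the right, it is affine with slope $f-\lambda$. Since $|\tau|\le\bar D$, leaving the interval lowers $J_f$ by at most $\bar Dz(f)$. $\square$

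**Lemma 2.** *For every $\bar D\ge u/\varepsilon$, every $k$ and every $\mathbb P^*\in\{\mathbb P,\mathbb P_k^g,\mathbb P_k^b\}$,*
$$V_k\ge\mathbb E^*\sum_t\delta^tI_{kt}\Big[u+\Gamma-\Gamma\,\mathbf 1\{D(h_t)>\bar D\}-C\ell_t-\bar Dz(f_t^*)\Big].$$

*Proof.* Let $Y=\min\{D,\bar D\}$, and consider the quantity
$$Y(h_t)-\delta\big[(1-f_t^*)Y^x(h_t)+f_t^*Y^y(h_t)\big].\tag{9}$$
If $D(h_t)>\bar D$, it is at least $\varepsilon\bar D\ge u$. Otherwise $Y=D\ge\Psi(\delta Y^x,\delta Y^y)$ at $h_t$. Lemma 1 and (7) then show that (9) is at least
$$u+\Gamma-C\,\mathbb E^*[\ell_t\mid h_t]-\bar Dz(f_t^*).$$

Multiply (9) by $\delta^tI_{kt}$, take expectations, and sum over $t$. The sum telescopes to the expected discounted value of $Y$ at the history where $k$ enters office. The law of that history does not depend on his type. He can use the security strategy upon entry, so this value is at most $V_k$. $\square$

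**Lemma 3 (limits to screening).** $A^b-A^g\le CL/\sqrt\varepsilon$.

*Proof.* The good type of $k$ can imitate the bad type, using fictitious rents. His incentive constraint gives
$$E\,(\mathbb E_k^b-\mathbb E_k^g)\sum_t\delta^tI_{kt}\le\sum_t\delta^t(\mathbb E_k^b-\mathbb E_k^g)\,\ell_t.\tag{10}$$
Let $H_t$ be the record of all signals, states, proposals, policies and elections through period $t$. Let $\pi_{kt}$ be the probability that $k$ is good given $H_t$, and put $W_t=\sum_k(\pi_{kt}-\pi)$. Only terms with $k\le t+1$ can be nonzero. Since $\ell_t$ is determined by $H_t$,
$$(\mathbb E_k^b-\mathbb E_k^g)\,\ell_t=-\frac{\mathbb E[\ell_t(\pi_{kt}-\pi)]}{\pi(1-\pi)}.$$
Summing (10) over $k$ and using $E>0$ yields
$$A^b-A^g\le C\sum_t\delta^t\,\mathbb E\big[\ell_t|W_t|\big].\tag{11}$$

Given the signals and the types, the probability of a record is a product of chance terms and one factor for each player's actions. The type of $k$ enters only his own factor. So the posterior about $k$ moves only when he makes a proposal. It follows that $W_t$ is a martingale starting from zero, whose increment $\Delta_t$ is the change in the incumbent's reputation caused by $q_t^P$.

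Condition on the record just before this proposal, including $s_t$. Let $a$ be the probability that $q_t^P\ne s_t$. The increment has mean zero and absolute value at most one, and it takes a single value when $q_t^P=s_t$. Its conditional mean absolute value is therefore at most $2a$. A wrong proposal is implemented with probability at least $1/2$, so
$$\mathbb E\Delta_t^2\le2\,\mathbb P(q_t^P\ne s_t)\le C\,\mathbb E\ell_t.$$
Martingale increments are orthogonal, and hence
$$\sum_t\delta^t\,\mathbb EW_t^2=\frac1\varepsilon\sum_t\delta^t\,\mathbb E\Delta_t^2\le\frac{CL}\varepsilon.$$
Also $\sum_t\delta^t\,\mathbb E\ell_t^2\le CL$. The Cauchy–Schwarz inequality applied to (11) completes the proof. $\square$

By (5), (6) and Lemma 3,
$$\varepsilon\sum_kV_k\le u+CL\sqrt\varepsilon,\qquad\varepsilon A^g\ge1-CL\sqrt\varepsilon.\tag{12}$$

**Lemma 4.** *For $\eta>0$, let $X=\sum_t\delta^t\,\mathbb P\big(D(h_t)>(u+\eta)/\varepsilon\big)$. Then $\varepsilon X\le CL\sqrt\varepsilon/\eta$.*

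*Proof.* Let $t_k$ be the first date in $k$'s tenure at which $D(h_t)>(u+\eta)/\varepsilon$, with $\delta^{t_k}=0$ if there is none. Consider the following deviation by his bad type. He draws a fictitious type from the prior and fictitious rents from their distribution. He plays the equilibrium strategy with these draws before $t_k$, and the security strategy from $t_k$ on.

Before $t_k$, the record has law $\mathbb P$ and is independent of his true rents. Moreover $\mathbf 1\{p_t=y\}\ge\mathbf 1\{s_t=y\}-\ell_t/c_y$. Therefore
$$\begin{aligned}V_k&\ge\mathbb E\Big[\sum_{t<t_k}\delta^tI_{kt}(u-C\ell_t)+\delta^{t_k}\frac{u+\eta}\varepsilon\Big]\\&\ge\mathbb E\sum_t\delta^tI_{kt}\Big[u-C\ell_t+\eta\,\mathbf 1\{D(h_t)>(u+\eta)/\varepsilon\}\Big].\end{aligned}$$
Summing over $k$ gives $\sum_kV_k\ge u/\varepsilon-CL+\eta X$. Now apply (12). $\square$

**The first bound.** Set $\eta=\varepsilon^{1/4}$ and $\bar D=(u+\eta)/\varepsilon$. By (8),
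$$Z:=\sum_t\delta^t\,\mathbb Ez(f_t)\le\lambda L/c.$$
Sum Lemma 2 over $k$ with $\mathbb P^*=\mathbb P$, multiply by $\varepsilon$, and use (12):
$$u+CL\sqrt\varepsilon\ge u+\Gamma-\Gamma\varepsilon X-C\varepsilon L-(u+\eta)Z.$$
Lemma 4, together with $\Gamma\le\bar R$ and $\eta Z\le CL\varepsilon^{1/4}$, gives
$$uZ\ge\Gamma-CL\varepsilon^{1/4}.\tag{13}$$
Substituting $Z\le\lambda L/c$ proves the first bound.

For later use, repeat the calculation with $\mathbb P^*=\mathbb P_k^g$. The indicator terms now sum to at most $X/\pi$, and the predictability terms to at most $\lambda L^g/c$. With both inequalities in (12), this yields
$$u\lambda L^g/c\ge\Gamma-CL\varepsilon^{1/4}.\tag{14}$$

**The second bound.** Take $\bar D=(E+\mu)/\varepsilon$, so that the indicator in Lemma 2 vanishes. Let $\theta$ be a type with the larger $A^\theta$. Summing the lemma with $\mathbb P^*=\mathbb P_k^\theta$, and using (6) and (8), we obtain
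$$uA^\theta+CL\ge\sum_kV_k\ge(u+\Gamma)A^\theta-C(1+\lambda/\varepsilon)L.$$
By (5), $A^\theta\ge1/\varepsilon$. Hence $\Gamma\le C(\varepsilon+\lambda)L$.

#### A.3.2 Part ii)

A bad bureaucrat's equilibrium payoff is at most
$$\frac{\sigma\mu^B}\varepsilon+\frac{\bar R^BL}{(1-\beta)c_x}.$$
Suppose that she always proposes $y$ instead. She then earns at least $\lambda\mu^B$ in each period, and an additional $(1-\lambda)\mathbb P(q_0^P=y)\mu^B$ in period zero. In equilibrium,
$$L\ge\mathbb E\ell_0\ge(1-\lambda)c_y\big(\sigma-\mathbb P(q_0^P=y)\big).$$
Her deviation thus yields at least $\mu^B\big[\lambda/\varepsilon+(1-\lambda)\sigma-L/c_y\big]$. Comparing the two payoffs gives
$$CL\ge(\lambda-\sigma)/\varepsilon+(1-\lambda)\sigma.$$
For $\lambda\ge\sigma$, the right-hand side is at least $(\lambda-\sigma)/\varepsilon$. It is also at least $\lambda-\sigma+(1-\lambda)\sigma=\lambda\rho\ge\sigma\rho$. The claim follows. $\square$

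### A.4 Proof of Proposition 3

**Part i).** If $\rho<\lambda<\sigma$, apply Proposition 1 with $\kappa=0$. If $\lambda\ge\sigma$, Proposition 2 gives $L>0$. It remains to consider $\lambda\le\underline\lambda$.

Suppose that $L=0$. Let $U$ be the bounded solution of $U=u+\delta(\rho U^x+\sigma U^y)$. This is a bad incumbent's value when policy always matches the state. Since $z(\sigma)=0$, Lemma 1 gives $D\ge u+\delta(\rho D^x+\sigma D^y)$. Hence $D\ge U$.

If the first politician is bad, his equilibrium payoff is $E+\delta U^x(h_0)$ in state $x$ and $E+r_0+\delta U^y(h_0)$ in state $y$. These two numbers differ with positive probability, because $r_0$ is not constant and is independent of $h_0$. The state is independent of $(h_0,r_0)$, so with positive probability he is about to receive the strictly smaller one.

In that event, let him propose the other policy and then use the security strategy. He obtains at least the larger number with probability at least $1-\lambda$, and at least the smaller one otherwise. This deviation is profitable, a contradiction.

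**Part ii).** For $0<\lambda<\sigma$, Proposition 1 gives $\limsup_{\delta\to1}\mathcal L(\lambda,\delta)\le\kappa c$ for every admissible $\kappa$. The infimum of these bounds is $M(\lambda)$. For $0<\lambda<\underline\lambda$, the first bound of Proposition 2 gives the matching lower limit. The second bound covers $\lambda=0$, and part ii) of that proposition covers $\lambda>\sigma$. $\square$

### A.5 Proof of Proposition 4

Since $M(\lambda)\to0$ as $\lambda\uparrow\underline\lambda$, Proposition 3 implies $\inf_\lambda\mathcal L(\lambda,\delta)\to0$. This proves i). By Proposition 2, $\mathcal L\ge1/C$ for all $\lambda\ge\sigma$ and all $\delta$, which proves ii). For any $\lambda_0<\underline\lambda$, the same proposition gives $\mathcal L\ge\Gamma(\lambda_0)/(2C)>0$ for all $\lambda\le\lambda_0$ and all $\delta$. This proves iii). $\square$

### A.6 Proof of Proposition 5

**Part i).** The first claim follows from (13) and $z(f)\le\lambda\mathbf 1\{f\notin[\lambda,1-\lambda]\}$. The loss under good incumbents is $\pi L^g$, so the second follows from (14).

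**Part ii).** We treat $o=x$, so that $c=\sigma c_y<\rho c_x$. The other case follows by exchanging $(f,\sigma,c_y)$ with $(1-f,\rho,c_x)$. Define
$$e_t=\mathbb E[\ell_t\mid h_t]-(c/\lambda)z(f_t),$$
which is nonnegative by (8). By (13), $Z\le\lambda L/c$ and $L\to M(\lambda)$,
$$Z\to\Gamma/u,\qquad\sum_t\delta^t\,\mathbb Ee_t=L-cZ/\lambda\to0.$$
Inequality (7) gives
$$e_t\ge c_y(\sigma/\lambda-1)f_t\quad\text{if }f_t\le\lambda,\qquad e_t\ge(\rho c_x-c)\,z(f_t)/\lambda\quad\text{if }f_t>\lambda.$$
On $[0,\lambda]$ we have $z(f)/\lambda=1-f/\lambda$. Hence there is a constant $C'$, depending on $\alpha$ and $\lambda$ but not on $\delta$, such that
$$\big|\mathbf 1\{f_t\le\alpha\}-z(f_t)/\lambda\big|\le C'e_t.$$
The number of periods with $f_t\le\alpha$ therefore converges to $\Gamma/(\lambda u)$. When $f_t>\alpha$, the same inequality gives $\mathbb E[\ell_t\mid h_t]\le(1+cC')e_t$. The loss in those periods converges to zero. $\square$
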